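# On weak relaxations of the cut polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barahona and Mahjoub proved that the cycle inequalities, together with the bounds on the variables, describe the cut polytope of a graph with no $K_5$ minor. We ask whether a linear program with auxiliary variables can be made smaller by enforcing these inequalities only weakly, with the right-hand side 1 replaced by some $\varepsilon\in(0,1]$. Put $\lambda=\ln n+\ln\ln(3/\varepsilon)$. We prove that $\Omega(n^{3/2}/\lambda^5)$ inequalities are needed for the square grid with $n$ nodes, and $\Omega(n^3/\lambda^5)$ for $K_n$. Up to the factor $\lambda^5$, these sizes suffice for $\varepsilon=1$. For fixed $t$ and every graph with no $K_t$ minor, the weakening saves at most a factor $O(\lambda^6)$. In particular, a relaxation with polynomially many variables and coefficients of polynomial length needs $\Omega(n^{3/2}/\log^5 n)$ inequalities merely to recognize the unbalanced signed subgraphs of the grid.

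*Key words:* Cut polytope, cycle inequalities, extended formulations, signed graphs, monotone linear programs.

## 1. Introduction and notation

Let $G=(V,E)$ be a simple graph with $n\ge3$ nodes, and let $P_C(G)$ be its cut polytope. For a cycle $C$ and a set $F\subseteq C$ of odd cardinality, put

$$D_{C,F}(x)=\sum_{e\in C\setminus F}x(e)+\sum_{e\in F}(1-x(e)).$$

Every cut satisfies the *cycle inequalities* $D_{C,F}(x)\ge1$. Barahona and Mahjoub [6] separated them in $O(n^3)$ time. They also showed that, with $0\le x\le1$, these inequalities describe $P_C(G)$ exactly when $G$ has no $K_5$ minor.

We study how much can be saved by asking for less. Let $0<\varepsilon\le1$. An *$\varepsilon$-formulation* is a finite system of real linear inequalities and equations, in $x$ and any number of auxiliary variables, whose projection $Q$ on $\mathbb R^E$ satisfies

$$P_C(G)\subseteq Q\subseteq[0,1]^E,\qquad D_{C,F}(x)\ge\varepsilon\quad\text{for all }x\in Q\text{ and all }C,F. \tag{1.1}$$

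Its *size* is the number of inequalities, and $\mathrm{xc}_\varepsilon(G)$ is the least possible size. If $G$ has no $K_5$ minor, then $\mathrm{xc}_1(G)$ is the extension complexity of $P_C(G)$. A relaxation that approximates minimum weight balancing sets of signed graphs within a factor $1/\varepsilon$ satisfies (1.1).

Throughout,

$$\lambda=\ln n+\ln\ln(3/\varepsilon).$$

We shall prove that $\mathrm{xc}_\varepsilon$ is $\Omega(n^3/\lambda^5)$ for $K_n$ and $\Omega(n^{3/2}/\lambda^5)$ for the square grid. Both bounds are tight up to the power of $\lambda$. Thus even an approximation factor $2^{2^{n^{o(1)}}}$ does not lower the exponent of $n$. We shall also prove that $\mathrm{xc}_1(G)=O_t(\lambda^6\,\mathrm{xc}_\varepsilon(G))$ for every individual graph with no $K_t$ minor.

Compact formulations of the cycle inequalities were given by Barahona [5], and $O(n|E|)$ inequalities suffice [18]. The bound $O(n^{3/2})$ for graphs with an excluded minor comes from nested dissection [17]; separators are used similarly for spanning trees in [3]. The superpolynomial lower bounds for cut polytopes [4, 13] concern graphs for which the cycle inequalities do not suffice. A near-cubic bound for exact formulations of the spanning tree polytope appears in [24].

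For $\varepsilon<1$, every cut has positive slack in every inequality $D_{C,F}\ge\varepsilon$, so arguments based on the zeros of this slack matrix give nothing. The case of very small $\varepsilon$ belongs to the theory of monotone linear programs of Oliveira and Pudlák [19] and Hrubeš [14]. Such programs simulate both monotone circuits and real monotone span programs. We know of no earlier superlinear bound for (1.1) with exponentially small $\varepsilon$. For monotone circuits, near-cubic bounds for detecting triangles are due to Razborov [20] and Alon and Boppana [1].

As in Chan, Lee, Raghavendra and Steurer [7], we build a signed combination of cuts that a small linear program cannot exclude. An entropy argument of that kind leaves an error far larger than our $\varepsilon$. We remove the error by matching the critical slacks exactly. The tools for this are outlier removal [11] and Lewis weights [9, 16, 22].

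Section 2 reduces the lower bound to the existence of four measures, which Sections 3 and 4 construct. Sections 5 and 6 contain the applications.

We write $\mathcal Q=\{0,1\}^V$. A point $s\in\mathcal Q$ defines the cut $\delta(s)=\{uv\in E:s_u\ne s_v\}$, with incidence vector $x^s$. For $U\subseteq V$, the *subcube* $\mathcal Q(U,s)$ consists of the points that agree with $s$ on $U$. The mean of a function $f$ over a subcube $Z$ is $\mathbb E_Zf$, and its mean under a probability measure $\nu$ is $\nu(f)$. We put $f^+=\max(f,0)$ and $[k]=\{1,\dots,k\}$. Implied constants are absolute unless a subscript says otherwise.

## 2. Frames of cycles

We begin with some standard facts. Let $\gamma(G)$ be the least total number of edges and triangles in a chordal graph on $V$ that contains $G$.

**Lemma 2.1.** *We have $|E|\le\mathrm{xc}_\varepsilon(G)\le\mathrm{xc}_1(G)\le4\gamma(G)$. If $H$ is a minor of $G$, then $\mathrm{xc}_\varepsilon(H)\le\mathrm{xc}_\varepsilon(G)$.*

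**Proof.** The first inequality holds because $Q$ is a polytope of dimension $|E|$, and the second is clear. For the third, take the bounds and the triangle inequalities of a chordal supergraph. They imply all its cycle inequalities, because an inequality on a cycle with a chord is the sum of two on shorter cycles [6].

To delete an edge $e$, regard $x(e)$ as auxiliary. To contract $e$, add the equation $x(e)=0$ and retain one edge from each resulting parallel class. Every cut of $G/e$ extends to a cut of $G$ that avoids $e$. Every cycle of $G/e$ is a cycle of $G$, or becomes one when $e$ is added. Hence (1.1) is preserved. □

A *frame of order $k$* in $G$ has $3k$ node sets $L_{a,i}$, called *lines*, where $a\in[3]$ is the *type* and $i\in[k]$ is the *index*. A *pair* or *triple* is a set of two or three lines of distinct types. Each triple $\tau$ comes with a cycle $C_\tau$ and three of its edges, the *corners*. Deleting the corners leaves three paths, whose node sets $I_1(\tau),I_2(\tau),I_3(\tau)$ are the *arcs*. We require the following.

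(i) Lines of the same type are disjoint, two lines share at most one node, and no node lies on three lines.

(ii) The arc $I_a(\tau)$ lies in the line of type $a$ of $\tau$ and avoids the other two lines of $\tau$.

(iii) If two lines of $\tau$ are fixed and the index of the third increases, then the arcs on the two fixed lines can only grow.

The graph $K_{3k}$ has a frame of order $k$ whose lines are single nodes and whose cycles are triangles.

For a planar example, let $T_k$ be the triangular grid with node set

$$\{\xi\in\mathbb Z^3:\ \xi_1+\xi_2+\xi_3=0,\ \ \xi_1,\xi_2,\xi_3\le k\}.$$

Two nodes are adjacent when their difference is a permutation of $(1,-1,0)$. Let $L_{a,i}=\{\xi:\xi_a=i\}$. For a triple with indices $i_1,i_2,i_3$, let

$$I_a(\tau)=\{\xi:\ \xi_a=i_a,\ \ \xi_b<i_b\text{ for }b\ne a\}.$$

These are the sides of a triangle with its three vertices removed. Consecutive sides are joined by an edge, such as the edge from $(i_1,i_2-1,1-i_1-i_2)$ to $(i_1-1,i_2,1-i_1-i_2)$. These edges are the corners, and (i)–(iii) hold.

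Until the end of Section 4, fix node-disjoint frames of orders $k_1,\dots,k_q$ in $G$. Pairs and triples are always taken within one frame. Put

$$N_2=\sum_i k_i^2,\qquad N_3=\sum_i k_i^3,$$

so that there are $3N_2$ pairs and $N_3\le n^3$ triples. The union of a set $\Lambda$ of lines is denoted by $U(\Lambda)$.

A triple $\tau$ and a point $s$ determine four subcubes. The first is $Z_0(\tau,s)=\mathcal Q(U(\tau),s)$. For $a\in[3]$, the subcube $Z_a(\tau,s)$ consists of the points that differ from $s$ at every node of $I_a(\tau)$ and agree with $s$ on the other two lines of $\tau$.

The following theorem is proved in Section 4.

**Theorem 2.2.** *There is an absolute constant $c_0\ge1$ with the following property. Let $M\ge3$ be an integer, and let $b_1,\dots,b_r:\mathcal Q\to\{0,1,\dots,M\}$, where $b_1$ is the constant $M$. Suppose that*

$$N_3>c_0(\ln n+\ln\ln M)^5(r+N_2).$$

*Then there are a triple $\tau$, a point $s$, and probability measures $\nu_a$ on $Z_a(\tau,s)$, $a=0,1,2,3$, such that*

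$$\nu_0(b_\rho)\le\nu_1(b_\rho)+\nu_2(b_\rho)+\nu_3(b_\rho)\qquad\text{for all }\rho\in[r]. \tag{2.3}$$

**Corollary 2.4.** $N_3=O\big(\lambda^5(\mathrm{xc}_\varepsilon(G)+N_2)\big)$.

**Proof.** We may assume that $\mathrm{xc}_\varepsilon(G)<n^3$. Take a smallest $\varepsilon$-formulation, and for each $s$ choose a solution that projects to $x^s$. The slacks of the inequalities become nonnegative functions of $s$. Discard those that vanish identically, scale the others to have maximum 1, and adjoin the constant 1. We obtain functions $g_1=1,g_2,\dots,g_r$ with $r\le\mathrm{xc}_\varepsilon(G)+1$.

Put $M=\lceil nr/\varepsilon\rceil$ and $b_\rho=\lfloor Mg_\rho\rfloor$. Since $\ln\ln M=O(\lambda)$, it suffices to show that the conclusion of Theorem 2.2 fails for these functions. Suppose that it holds.

Let $C=C_\tau$, and let $F$ be the symmetric difference of $\delta(s)\cap C$ and the set of corners. Then $|F|$ is odd. The function $z\mapsto D_{C,F}(x^z)$ equals 3 on $Z_0$. It equals 1 on $Z_1$, $Z_2$ and $Z_3$, because complementing an arc changes the cut on $C$ at exactly two corners.

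By Farkas' lemma, as in [23], there are $\mu_\rho\ge0$ with

$$D_{C,F}(x^z)-\varepsilon=\sum_\rho\mu_\rho g_\rho(z)\qquad(z\in\mathcal Q).$$

Evaluating at a point where $g_\rho=1$ gives $\mu_\rho\le n$. By (2.3),

$$\nu_0(g_\rho)\le\nu_1(g_\rho)+\nu_2(g_\rho)+\nu_3(g_\rho)+1/M.$$

Multiplying by $\mu_\rho$ and summing, we get $3-\varepsilon\le3(1-\varepsilon)+nr/M\le3-2\varepsilon$, a contradiction. □

## 3. Flat functions

A real function $f$ is *$B$-flat* on a subcube $Z$ if $\max_Z|f|\le B\,\mathbb E_Z|f|$. We first make a whole space of functions flat on many subcubes at once, by adapting the outlier removal of Dunagan and Vempala [11]. The value of $B$ grows linearly in $\ln M$, while all later estimates depend only on $\ln B$. This is the source of the double logarithm in $\lambda$.

**Lemma 3.1.** *Let $U_1,\dots,U_N\subseteq V$, let $b_1,\dots,b_r:\mathcal Q\to\{0,\dots,M\}$, and put*

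$$B=2Nr\big(1+r\ln(2^nrM^2)\big).$$

*There is a set $A\subseteq\mathcal Q$ with $|A|\ge2^{n-1}$ such that every linear combination of the functions $b_\rho1_A$ is $B$-flat on every subcube $\mathcal Q(U_j,s)$.*

**Proof.** Write $b(z)$ for the column vector $(b_\rho(z))$, and start with $A=\mathcal Q$. While some $f=(c^Tb)1_A$ is not $B$-flat on one of the given subcubes $Z$, take a point $z\in Z$ that maximizes $|f|$. Delete $z$ from $A$ and charge the deletion to $Z$.

Consider the matrix $H=\sum_{y\in Z\cap A}b(y)b(y)^T$ just before this deletion. We have

$$f(z)^2\le c^THc\le|f(z)|\,|Z|\,\mathbb E_Z|f|<f(z)^2|Z|/B.$$

In particular $|Z|>B$. If $H^\dagger$ is the pseudoinverse, the Cauchy–Schwarz inequality gives

$$b(z)^TH^\dagger b(z)\ge f(z)^2/(c^THc)>B/|Z|.$$

Let $\Delta$ be the product of the nonzero eigenvalues of $H$. Up to sign it is a coefficient of the characteristic polynomial, so it is an integer between 1 and $(2^nrM^2)^r$. The deletion either lowers the rank of $H$ or multiplies $\Delta$ by $1-b(z)^TH^\dagger b(z)<e^{-B/|Z|}$. A deletion charged elsewhere cannot raise the rank, and cannot raise $\Delta$ if the rank is unchanged.

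The number of deletions charged to $Z$ is therefore at most

$$r\Big(1+\frac{|Z|}{B}\,r\ln(2^nrM^2)\Big)\le\frac{|Z|}{2N}.$$

The cardinalities of the subcubes add up to at most $N2^n$. □

Next we show that a space of flat functions can react to only about as many disjoint blocks of coordinates as it has dimensions.

We use Lewis' theorem [16] in the following form. Given finitely many nonzero vectors $g_l$, $l\in J$, there is an inner product on their span such that, with $w_l=\|g_l\|$ and $u_l=g_l/w_l$,

$$h=\sum_{l\in J}w_l\langle h,u_l\rangle u_l\qquad\text{for every }h\text{ in the span}. \tag{3.2}$$

The numbers $w_l=w_l(J)$ are the *Lewis weights*. Zero vectors are given weight zero and are omitted from (3.2). The next lemma is known from work of Talagrand [22] and Cohen and Peng [9]; we include the proof.

**Lemma 3.3.** *Let $g_1,\dots,g_k$ be real functions on a finite set $Z$.*

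(a) *The weights $w_l(J)$, $l\in J$, sum to the dimension of the span of $\{g_l:l\in J\}$.*

(b) *If $l\in J\subseteq J'$, then $w_l(J')\le w_l(J)$. In particular, the weights are unique.*

(c) *Suppose that $w_l([k])\le\theta$ for all $l\in S$. Let $\sigma_l$ be independent uniform signs, and let $\eta>0$. With probability at least $1-2k\exp(-\eta^2/(8\theta))$,*

$$\Big|\sum_{l\in S}\sigma_lg_l^+(z)\Big|\le\eta\sum_{l=1}^k|g_l(z)|\qquad\text{for all }z\in Z.$$

**Proof.** (a) Take traces in (3.2).

(b) By (3.2), the squared norm of a linear functional $\phi$ on the span is $\sum_{j\in J}\phi(g_j)^2/w_j$. Hence $w_l$ is the maximum of $\phi(g_l)$ over the functionals for which this sum is at most 1. Let $w'$ be the weights for $J'$, and let $\beta$ be the largest ratio $w'_j/w_j$ over $j\in J$ with $g_j\neq0$. If $\sum_{J'}\phi(g_j)^2/w'_j\le1$, then $\sum_J\phi(g_j)^2/w_j\le\beta$. Thus $w'_l\le\sqrt\beta\,w_l$ for all $l\in J$, which forces $\beta\le1$.

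(c) Put $h=\sum_{l\in S}\sigma_lg_l$. By (3.2), $h=\sum_j\langle h,u_j\rangle g_j$, so

$$|h(z)|\le\max_j|\langle h,u_j\rangle|\cdot\sum_l|g_l(z)|.$$

Each $\langle h,u_j\rangle$ is a sum of independent signs whose squared coefficients total $\sum_{l\in S}w_l^2\langle u_l,u_j\rangle^2\le\theta$. Hence $\mathbb E\exp(t\max_j|\langle h,u_j\rangle|)\le2ke^{t^2\theta/2}$ for $t>0$.

The contraction principle [15, Theorem 4.12], applied to the map $v\mapsto v^+$, says that

$$\mathbb E\,\Phi\Big(\tfrac12\sup_{v\in T}\Big|\sum_l\sigma_lv_l^+\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{v\in T}\Big|\sum_l\sigma_lv_l\Big|\Big)$$

for bounded $T\subseteq\mathbb R^S$ and convex increasing $\Phi\ge0$. Let $T$ consist of the vectors $(g_l(z))_{l\in S}/\sum_j|g_j(z)|$ with nonzero denominator. Take $\Phi(v)=e^{tv}$ with $t=\eta/(2\theta)$, and apply Markov's inequality. □

From now on $\kappa=1/100$. For subcubes $Z'\subseteq Z$, we say that $g$ *distinguishes* $Z'$ from $Z$ if

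$$|\mathbb E_{Z'}g^+-\mathbb E_Zg^+|>\kappa\,(\mathbb E_{Z'}|g|+\mathbb E_Z|g|).$$

**Lemma 3.4.** *Let $Y_1,\dots,Y_k$ be disjoint sets of free coordinates of a subcube $Z$, and let $B\ge\max(k,3)$. Let $y_1,\dots,y_k$ be independent random variables with finite ranges. Suppose that each $y_l$ determines*

- *a subcube $Z^l\subseteq Z$, obtained by fixing $Y_l$ to a uniformly distributed value, and*
- *a $B$-flat function $g_l$ on $Z$ that is zero or distinguishes $Z^l$ from $Z$.*

*If $d$ is the expected dimension of the span of $g_1,\dots,g_k$, then the expected number $m$ of nonzero $g_l$ is $O((1+d)\ln^2B)$.*

**Proof.** Scale each nonzero $g_l$ so that $\mathbb E_{Z^l}|g_l|+\mathbb E_Z|g_l|=2$. Then $|g_l|\le2B$. Put

$$\eta=\kappa/2,\qquad\theta=\frac{\eta^2}{32\ln B},\qquad t=\lceil4\log_2B\rceil.$$

Call $l$ *heavy* if $\Pr[w_l([k])>\theta\mid y_l]>B^{-4}$. This event depends only on $y_l$. Let $m'$ be the expected number of heavy indices.

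To bound $m'$, fix a value of $y_l$ that makes $l$ heavy, and distribute the other indices at random among $t$ classes $J_1,\dots,J_t$. Given the classes, the events $w_l(J_c\cup\{l\})>\theta$ are independent. By Lemma 3.3(b), they all occur when $w_l([k])>\theta$. So the product of their probabilities exceeds $B^{-4}$, and the average of their probabilities is at least $B^{-4/t}\ge1/2$.

Now let $J$ contain each index independently with probability $1/t$. We have just shown that a heavy index $l$ satisfies $l\in J$ and $w_l(J)>\theta$ with probability at least $1/(2t)$. Lemma 3.3(a) gives

$$m'\le2td/\theta.$$

Let $S$ be the set of indices that are not heavy and have $g_l\ne0$. For $l\in S$, let $\zeta_l$ be the sign of $\mathbb E_{Z^l}g_l^+-\mathbb E_Zg_l^+$. Independently of the $y_l$, draw uniform signs $\sigma_l$ and a uniform point of $Z$. For every $l$ with $\sigma_l=1$, overwrite the block $Y_l$ of this point by the value that defines $Z^l$. Call the result $z$.

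Given only $y_l$ and $\sigma_l$, the point $z$ is uniform on $Z^l$ if $\sigma_l=1$, and uniform on $Z$ otherwise. Consequently

$$\mathbb E\sum_{l\in S}\sigma_l\zeta_lg_l^+(z)\ge\kappa(m-m'),\qquad\mathbb E\sum_l|g_l(z)|=m.$$

Except with probability $kB^{-4}$, every $l\in S$ has $w_l([k])\le\theta$. In that case we apply Lemma 3.3(c), conditionally on all the $y_l$, to the signs $\sigma_l\zeta_l$. Its conclusion holds at all points simultaneously, so it holds at $z$ even though $z$ depends on the signs. Thus, except with probability $3kB^{-4}$,

$$\sum_{l\in S}\sigma_l\zeta_lg_l^+(z)\le\eta\sum_l|g_l(z)|.$$

The left side never exceeds $2kB$. Taking expectations, we get $\kappa(m-m')\le\kappa m/2+6k^2B^{-3}$. Hence $m\le2m'+4/\kappa$. □

## 4. Construction of the measures

When $\tau$ and $s$ are understood, we write $\mathbb E_a$ for the mean over $Z_a(\tau,s)$. For $a\in[3]$, a nonnegative function $f$ *drops on arc $a$* at $(\tau,s)$ if

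$$\mathbb E_af<\tfrac34\,\mathbb E_0f.$$

A function that drops on at most one arc leaves room to spare in (2.3). The next lemma shows that a flat function seldom drops on two.

**Lemma 4.1.** *Let $B\ge3$, and let $f\ge0$ be $B$-flat on every subcube $Z_0(\tau,s)$. For a uniform point $s$, count the pairs $\pi$ of types 1 and 2 that extend to a triple $\tau$ such that $f$ drops on arcs 1 and 2 at $(\tau,s)$. The expected count is $O(\ln^3B)$. The same holds for any other two types.*

**Proof.** Write $h_\tau(s)$ for the mean of $f$ over $Z_0(\tau,s)$.

*Step 1: replacing $f$ by a bounded function.* Let $R$ contain each line independently with probability $p=10^{-8}/\ln B$. Let $f_R(z)$ be the mean of $f$ over $\mathcal Q(U(R),z)$.

Fix $\tau$ and $s$ with $h=h_\tau(s)>0$, and condition on $\tau\subseteq R$. On $Z_0(\tau,s)$, the function $f/h$ is the density of a random point $X$ whose relative entropy from the uniform distribution is at most $\ln B$. We use Shearer's argument [8]. Order the free coordinates and put $d_v=\ln2-H(X_v\mid X_u,\ u<v)$, where $H$ is entropy in nats. Then $d_v\ge0$ and $\sum_vd_v\le\ln B$. By the chain rule, the marginal of $X$ on a set $W$ of free coordinates has relative entropy at most $\sum_{v\in W}d_v$.

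By (i), each free coordinate lies in $U(R)$ with probability at most $2p$. Pinsker's and Jensen's inequalities now give, for $z$ uniform on $Z_0(\tau,s)$,

$$\mathbb E\big[\,|f_R(z)/h-1|\ \big|\ \tau\subseteq R\,\big]\le\sqrt{4p\ln B}=2\cdot10^{-4}. \tag{4.2}$$

For $v\ge0$, let $\Theta(v)$ be the indicator of the interval $(7v/8,v]$, viewed as a vector in $L^2$ of the measure $du/(u\ln(8/7))$ on $(0,\infty)$. Then $\Theta(0)=0$, and all inner products between these vectors are nonnegative. For $v>0$, the vector $\Theta(v)$ has norm 1 and is orthogonal to $\Theta(v')$ whenever $v'\le7v/8$. Moreover,

$$\|\Theta(v')-\Theta(v)\|^2\le2\min\Big(1,\frac{|\ln(v'/v)|}{\ln(8/7)}\Big)\le30\,|v'/v-1|.$$

Put $F_R=\Theta\circ f_R$. Let $\Gamma_\tau(s)$ be the expectation of $F_R(z)$ for $z$ uniform on $Z_0(\tau,s)$, conditionally on $\tau\subseteq R$. By (4.2),

$$\|\Gamma_\tau(s)-\Theta(h_\tau(s))\|\le\sqrt{0.006}<1/8. \tag{4.3}$$

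This also holds when $h_\tau(s)=0$, since both vectors then vanish.

*Step 2: Fourier expansion.* Write $F_R=\sum_{S\subseteq V}\widehat F_R(S)\chi_S$, where $\chi_S(z)=\prod_{v\in S}(-1)^{z_v}$. For a pair or triple $\Lambda$, let $u_{R,\Lambda}$ be the sum of the terms for which $\Lambda$ is an inclusionwise minimal cover of $S$ by lines.

A set $S$ has at most $2^j$ minimal covers with $j$ lines. Indeed, each of them arises by repeatedly taking the first uncovered node of $S$ and choosing one of the at most two lines through it. Define

$$q_\Lambda(z)=p^{-3}\,\mathbb E_R\|u_{R,\Lambda}(z)\|^2.$$

This nonnegative function depends only on the coordinates in $U(\Lambda)$. Since $\|F_R\|\le1$, Parseval's identity gives

$$\sum_\Lambda\mathbb E_{\mathcal Q}\,q_\Lambda\le12p^{-3}, \tag{4.4}$$

where the sum runs over all pairs and triples.

*Step 3: a second difference.* Let $\pi$ be the pair of types 1 and 2 in $\tau$. Let $P_a$ be the part of the line of type $a$ that lies on no other line of $\tau$. For $a=1,2$, obtain $s^a$ from $s$ by complementing $I_a(\tau)$ and resampling $P_a\setminus I_a(\tau)$ uniformly and independently. Obtain $s^{12}$ by making both changes. If $s$ is uniform, so is each of these points. For a function $g$, put

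$$\nabla g=g(s)-g(s^1)-g(s^2)+g(s^{12}).$$

Suppose that $f$ drops on arcs 1 and 2 at $(\tau,s)$. Then $h_\tau(s)>0$, and the conditional expectation of $h_\tau(s^a)$ given $s$ is $\mathbb E_af<\frac34h_\tau(s)$. By Markov's inequality and independence, with conditional probability at least $1/49$ both $h_\tau(s^1)$ and $h_\tau(s^2)$ are at most $\frac78h_\tau(s)$. On this event, the inner product of $\nabla(\Theta\circ h_\tau)$ with $\Theta(h_\tau(s))$ is at least 1. So (4.3) gives $\|\nabla\Gamma_\tau\|\ge1/2$.

Only characters $\chi_S$ with $S\subseteq U(\tau)$ occur in $\Gamma_\tau$, and $\nabla\chi_S=0$ unless $S$ meets both $P_1$ and $P_2$. If it meets both, then exactly one of $\tau$ and $\pi$ is a minimal cover of $S$, according as $S$ meets $P_3$ or not. Therefore

$$\nabla\Gamma_\tau=\mathbb E_R[\nabla u_{R,\tau}+\nabla u_{R,\pi}\mid\tau\subseteq R].$$

The condition $\tau\subseteq R$ has probability $p^3$, so the Cauchy–Schwarz inequality gives

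$$\|\nabla\Gamma_\tau\|^2\le8\sum_{z=s,\,s^1,\,s^2,\,s^{12}}\big(q_\tau(z)+q_\pi(z)\big).$$

Hence, if $f$ drops on both arcs, one of the eight numbers

$$\mathbb E[q_\tau(z)\mid s],\quad\mathbb E[q_\pi(z)\mid s]\qquad(z=s,s^1,s^2,s^{12}) \tag{4.5}$$

is at least $1/(4\cdot49\cdot64)>2^{-14}$.

*Step 4: varying the third line.* Fix $\pi=\{L,L'\}$, with $L$ of type 1, and let $\tau_1,\tau_2,\dots$ be its extensions in order of index. By Markov's inequality, the probability that some term with $q_{\tau_l}$ in (4.5) exceeds $2^{-14}$ is $O(\sum_l\mathbb E_{\mathcal Q}\,q_{\tau_l})$.

For the terms with $q_\pi$ we use a maximal inequality. Consider $z=s^{12}$. Let $\tilde s$ be $s$ complemented on $L\,\triangle\,L'$, and put

$$W_l=(L\cap L')\cup I_1(\tau_l)\cup I_2(\tau_l).$$

Given $s$, the restriction of $z$ to $L\cup L'$ is uniform subject to two conditions. It agrees with $\tilde s$ on $W_l$, and it agrees with $s$ at the at most two nodes that lie on the third line. Since $q_\pi\ge0$,

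$$\mathbb E[q_\pi(z)\mid s]\le4\,\mathbb E_{\mathcal Q(W_l,\tilde s)}\,q_\pi.$$

The point $\tilde s$ is uniform and does not depend on $l$, and the sets $W_l$ are nested by (iii). So the right side is a nonnegative martingale in $l$. By Doob's inequality, it ever exceeds $2^{-14}$ with probability $O(\mathbb E_{\mathcal Q}\,q_\pi)$.

For $z=s^1$ the same argument applies, with $W_l=L'\cup I_1(\tau_l)$ and with $s$ complemented on $L\setminus L'$. The case $z=s^2$ is symmetric, and for $z=s$ the term does not depend on $l$.

Summing over $\pi$ and using (4.4), we find that the expected count is $O(p^{-3})$. □

**Proof of Theorem 2.2.** The hypothesis implies that $r\le n^3$. Apply Lemma 3.1 to the sets $U(\Lambda)$, where $\Lambda$ runs over all pairs and triples, and put $f_\rho=b_\rho1_A$. Here $B\ge n$ and $\ln B=O(\ln n+\ln\ln M)$.

For $a\in[3]$, let $J_a(\tau,s)$ consist of the index 1 and of all $\rho$ such that $f_\rho$ drops at $(\tau,s)$ on both arcs other than $a$. Let $\pi$ be $\tau$ without its line of type $a$, and let $Z=\mathcal Q(U(\pi),s)$. Call $(\tau,s)$ *$a$-regular* if no function in the span of $\{f_\rho:\rho\in J_a(\tau,s)\}$ distinguishes $Z_0(\tau,s)$ or $Z_a(\tau,s)$ from $Z$.

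We first count failures of regularity for a uniform $s$. Fix a pair $\pi$ with no line of type $a$, and condition on the values of $s$ on $U(\pi)$. This fixes $Z$. Let $\tau_l$ be the extension of $\pi$ by $L_{a,l}$, and let $y_l$ be the restriction of $s$ to $L_{a,l}\setminus U(\pi)$. The $y_l$ are independent, and $y_l$ determines $J_a(\tau_l,s)$, $Z_0(\tau_l,s)$ and $Z_a(\tau_l,s)$.

Apply Lemma 3.4 twice:

- with the blocks $L_{a,l}\setminus U(\pi)$ and the subcubes $Z_0(\tau_l,s)$;
- with the blocks $I_a(\tau_l)$ and the subcubes $Z_a(\tau_l,s)$.

Each time, let $g_l$ be a distinguishing function from the span belonging to $J_a(\tau_l,s)$, chosen as a function of $y_l$, or zero if there is none. These functions are $B$-flat on $Z$, and together they span a space of dimension at most $|\bigcup_lJ_a(\tau_l,s)|$. Removing the conditioning, we see that the expected number of $l$ for which $(\tau_l,s)$ is not $a$-regular is

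$$O\Big(\ln^2B\cdot\mathbb E\,\Big|\bigcup_lJ_a(\tau_l,s)\Big|\Big).$$

Now sum over all pairs. The index 1 contributes $3N_2$ to the sum of the expected cardinalities. By Lemma 4.1, every other index contributes $O(\ln^3B)$. The expected number of triples that fail to be $a$-regular for some $a$ is thus $O((r+N_2)\ln^5B)$.

If $c_0$ is large enough, this is less than $N_3/2$. So the probability that all triples fail is less than $1/2$. As $|A|\ge2^{n-1}$, there are $s\in A$ and $\tau$ such that $(\tau,s)$ is $a$-regular for all three values of $a$. Fix them.

Let $f$ belong to the span for $J_a(\tau,s)$. Regularity, applied to $f$ and $-f$, shows for $j\in\{0,a\}$ that both $|\mathbb E_jf-\mathbb E_Zf|$ and $\big|\mathbb E_j|f|-\mathbb E_Z|f|\big|$ are at most $2\kappa(\mathbb E_j|f|+\mathbb E_Z|f|)$. Hence $\mathbb E_j|f|$ and $\mathbb E_Z|f|$ are within a factor $1.05$ of each other, and

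$$|\mathbb E_0f-\mathbb E_af|\le0.082\,\mathbb E_Z|f|\le\tfrac13\,\mathbb E_a|f|.$$

By the Hahn–Banach theorem in $L^1(Z_a)$, there is a function $\psi_a:Z_a\to[2/3,4/3]$ such that

$$\mathbb E_a(\psi_af_\rho)=\mathbb E_0f_\rho\qquad\text{for all }\rho\in J_a(\tau,s). \tag{4.6}$$

Put $\beta=\mathbb E_01_A$, which is positive because $s\in A$. Give $\nu_0$ the density $1_A/\beta$ on $Z_0$, and give $\nu_a$ the density $\psi_a1_A/\beta$ on $Z_a$. By (4.6) for $\rho=1$, these are probability measures.

If $f_\rho$ drops on at least two arcs, then $\rho\in J_a(\tau,s)$ for some $a$, and (4.6) gives $\nu_a(b_\rho)=\nu_0(b_\rho)$. Otherwise there are two arcs $a$ on which $f_\rho$ does not drop, and each of them satisfies

$$\nu_a(b_\rho)\ge\tfrac23\cdot\tfrac34\,\nu_0(b_\rho)=\tfrac12\,\nu_0(b_\rho).$$

In both cases (2.3) holds. □

## 5. Complete graphs and graphs with an excluded minor

We now apply Corollary 2.4. The graph $T_k$ is a minor of the square grid of side $6k+2$. To see this, put $u=k-\xi_1$ and $v=k-\xi_2$, and represent $\xi$ by the two grid nodes $(2u+v,v)$ and $(2u+v+1,v)$.

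**Theorem 5.1.** *For $0<\varepsilon\le1$,*

$$\mathrm{xc}_\varepsilon(K_n)=\Omega(n^3/\lambda^5).$$

*If $G$ is the square grid with $n$ nodes, then*

$$\mathrm{xc}_\varepsilon(G)=\Omega(n^{3/2}/\lambda^5).$$

**Proof.** Each of $K_{3k}$ and $T_k$ has a frame of order $k$ and at least $k^2$ edges. For these graphs, Lemma 2.1 shows that the term $N_2$ in Corollary 2.4 is at most $\mathrm{xc}_\varepsilon$. The bounds follow by monotonicity under minors. □

To compare the upper and lower bounds graph by graph, we analyze nested dissection [17] in terms of treewidth. For a nonempty set $X\subseteq V$, let $\omega(X)$ be the treewidth of $G[X]$ plus one.

We need two facts about graphs $G$ with no $K_t$ minor. First, $\omega(X)=O_t(\sqrt{|X|})$ [2]. Second, there is a constant $\beta_t$ such that $G[X]$ has a square grid minor of side at least $\omega(X)/\beta_t$ [10].

**Lemma 5.2.** *Let $G$ have no $K_t$ minor. There are families $\mathcal X_d$, $0\le d\le\log_2n$, each consisting of disjoint nonempty node sets of size at most $n/2^d$, such that*

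$$\gamma(G)=O_t\Big(\sum_d\sum_{X\in\mathcal X_d}\omega(X)^3\Big).$$

**Proof.** We first show that disjoint sets $X\ne\emptyset$ and $Y$ satisfy

$$\omega(X\cup Y)\le|Y|/200+O_t(\omega(X)). \tag{5.3}$$

The argument is the one used for damaged grids by Eppstein [12]. Take a grid minor of $G[X\cup Y]$ of side $g\ge\omega(X\cup Y)/\beta_t$, and put $p=\lceil200\beta_t\rceil$. Among $p^2$ disjoint subgrids of side $\lfloor g/p\rfloor$, one has at most $|Y|/p^2$ branch sets that meet $Y$. Its rows and columns that avoid these sets give a grid minor of $G[X]$. Hence $\lfloor g/p\rfloor-|Y|/p^2\le\omega(X)$, and (5.3) follows.

We build recursively a tree decomposition of $G[X\cup Y]$ whose root bag contains $Y$, starting from $(X,Y)=(V,\emptyset)$. If $X=\emptyset$, the only bag is $Y$.

Suppose that $X\ne\emptyset$. Some set of at most $\omega(X\cup Y)$ nodes separates $G[X\cup Y]$ into components that each contain at most half of $X$. By repeatedly merging the two lightest groups, we collect the components into at most three groups with the same property. Do the same for $Y$, and intersect the groups. We obtain a set $S$ with $|S|\le2\omega(X\cup Y)$ and a partition of $(X\cup Y)\setminus S$ into possibly empty sets $V_1,\dots,V_9$. No edge joins two of these sets, and each contains at most half of $X$ and at most half of $Y$.

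Take $Y\cup S$ as the root bag, and recurse on the pairs

$$(X_i,Y_i)=\big(X\cap V_i,\ (Y\cap V_i)\cup S\big).$$

By Minkowski's inequality and (5.3),

$$\Big(\sum_i|Y_i|^3\Big)^{1/3}\le4^{-1/3}|Y|+9^{1/3}|S|\le\tfrac23|Y|+O_t(\omega(X)).$$

Therefore $\sum_i|Y_i|^3\le\frac12|Y|^3+O_t(\omega(X)^3)$. Summing over the recursion gives $\sum|Y|^3=O_t(\sum\omega(X)^3)$. By (5.3), the same bound holds for the sum of the cubes of the bag sizes.

Turning the bags into cliques produces a chordal supergraph in which every edge and every triangle lies in a bag. Finally, let $\mathcal X_d$ consist of the nonempty sets $X$ at depth $d$. □

**Theorem 5.4.** *If $G$ has no $K_t$ minor, then $\gamma(G)=O_t(n^{3/2})$, and for $0<\varepsilon\le1$,*

$$\Omega_t\big(\gamma(G)/\lambda^6\big)\le\mathrm{xc}_\varepsilon(G)\le\mathrm{xc}_1(G)\le4\gamma(G).$$

**Proof.** The family $\mathcal X_d$ contributes $O_t(n\sqrt{n/2^d})$ to the sum in Lemma 5.2. This proves the first assertion.

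In view of Lemma 2.1, only the lower bound remains, and we may assume that $G$ has no isolated nodes. Some family $\mathcal X_d$ satisfies

$$\sum_{X\in\mathcal X_d}\omega(X)^3=\Omega_t(\gamma(G)/\ln n).$$

The sets with $\omega(X)<8\beta_t$ contribute $O_t(n)$, which is $O_t(\mathrm{xc}_\varepsilon(G))$ by Lemma 2.1. For every other set, $G[X]$ has a minor $T_k$ with $k=\Omega_t(\omega(X))$. The disjoint union of these triangular grids is a minor of $G$ and has at least $N_2$ edges. By Corollary 2.4 and Lemma 2.1, these sets contribute $O_t(\lambda^5\mathrm{xc}_\varepsilon(G))$. □

**Corollary 5.5.** *Fix a minor-closed class of graphs. The largest value of $\mathrm{xc}_\varepsilon$ on its members with $n$ nodes is*

(a) *$O(n)$, if the class omits a planar graph;*

(b) *between $\Omega(n^{3/2}/\lambda^5)$ and $O(n^{3/2})$, if it contains all planar graphs but not all graphs;*

(c) *between $\Omega(n^3/\lambda^5)$ and $O(n^3)$, if it contains all graphs.*

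*The constants in the upper bounds depend on the class.*

**Proof.** In case (a) the treewidth is bounded [21], so $\gamma(G)=O(n)$. The other cases follow from Lemma 2.1 and Theorems 5.1 and 5.4. □

## 6. Signed graphs

Partition $E$ into positive edges $E_+$ and negative edges $E_-$, and give the edges weights $w\ge0$. By [6, Section 5], the least weight of a balancing set is the minimum over $P_C(G)$ of

$$\sum_{e\in E_+}w_ex(e)+\sum_{e\in E_-}w_e(1-x(e)). \tag{6.1}$$

By a *relaxation* we mean a linear system, possibly with auxiliary variables, whose projection $Q$ satisfies $P_C(G)\subseteq Q\subseteq[0,1]^E$. The system depends on $G$ but not on the signs or weights. Minimizing (6.1) over $Q$ gives a lower bound on the optimum.

If $E_-=F$ and $w$ is the incidence vector of $C$, then (6.1) is $D_{C,F}$ and the optimum is 1. A relaxation whose bound is always within a factor $\alpha$ of the optimum is therefore a $(1/\alpha)$-formulation. So the results of Section 5 apply to it with $\lambda=\ln n+\ln\ln(3\alpha)$.

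One can ask for still less. A relaxation *detects imbalance* if its bound is positive whenever the edges of positive weight form an unbalanced graph. Equivalently, every $D_{C,F}$ is positive on $Q$.

**Corollary 6.2.** *Let $N\ge n$. Suppose that a relaxation detects imbalance, has at most $N$ variables, and has integer coefficients and right-hand sides of at most $N$ bits. Then its number of inequalities is*

- *$\Omega(n^3/\log^5N)$ if $G=K_n$;*
- *$\Omega(n^{3/2}/\log^5N)$ if $G$ is the square grid;*
- *$\Omega_t(\mathrm{xc}_1(G)/\log^6N)$ if $G$ has no $K_t$ minor.*

**Proof.** The minimum of $D_{C,F}$ is attained on a minimal face of the solution set. By Cramer's rule, it is a rational number with denominator at most $N!\,2^{N^2}\le2^{2N^2}$. It is positive, so the system is an $\varepsilon$-formulation with $\varepsilon=2^{-2N^2}$. Hence $\lambda=O(\log N)$. □

In particular, let $G$ be planar and let $N$ be polynomial in $n$. Then detecting imbalance takes as many inequalities as describing $P_C(G)$ exactly, up to a factor $O(\log^6n)$.

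The same bound applies to monotone circuits. Encode a signed subgraph of $G$ by two Boolean inputs per edge, which indicate the presence of a positive copy and of a negative copy.

**Corollary 6.3.** *A monotone circuit of fan-in two that recognizes the unbalanced signed subgraphs of the square grid with $n$ nodes has $\Omega(n^{3/2}/\log^5n)$ gates.*

**Proof.** We use the usual simulation of circuits by linear programs, cf. [19]. We may assume that there are at most $n^2$ gates. Impose $0\le x\le1$, and give the negative and positive inputs of $e$ the values $x(e)$ and $1-x(e)$. Introduce a variable $y$ for each gate. If its inputs have values $y'$ and $y''$, require $y\ge y'+y''-1$ for an AND gate, and $y\ge y'$, $y\ge y''$ for an OR gate. Require $y\le0$ at the output.

Every cut is feasible, as one sees by evaluating the circuit on it. Suppose that a solution has $D_{C,F}(x)=0$. By induction, $y\ge1$ at every gate that accepts the cycle $C$ with negative edges $F$. The output is such a gate, a contradiction. So the system detects imbalance. It has at most two inequalities per gate and $O(n)$ others, and Corollary 6.2 applies. □

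**Remark 6.4.** Our bounds depend on $\varepsilon$, although only through $\ln\ln(3/\varepsilon)$. They therefore do not cover relaxations with unrestricted real coefficients that detect imbalance with no bound on the approximation factor. The dependence enters through Lemma 3.1, and we do not know whether it can be removed.
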